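# The Optimal Polynomial-Time Rate for Sampling Gaussian Mixtures, Attained by the Probability Flow ODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability flow ODE is known to reach the minimax rate of sampling in fixed dimension. We study what remains of this optimality when the dimension is large and training must take polynomial time. The targets are mixtures of $k$ identity-covariance Gaussians in $\mathbb R^d$ with arbitrary weights and means. Their minimax total variation rate from $n$ samples is $\sqrt{kd/n}$, up to logarithms. We construct an estimator with closed-form scores whose error is
$$O\big(k\sqrt{d/n}\big)+\mathrm{poly}(k,\log n)/\sqrt n .$$
Its running time is a polynomial whose degree does not depend on $k$. For polynomially bounded means, the ODE sampler driven by its scores has the same error. Conversely, suppose that the bipartite planted clique conjecture holds and that $d$ grows polynomially with $n$. Then no polynomial-time sampler of any kind improves on $k\sqrt{d/n}$ by a power of $n$. In high dimension, efficient generation therefore costs about $k^2d/\varepsilon^2$ samples, a factor $k$ above the information-theoretic limit.

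## 1 Introduction

A diffusion model estimates the scores of noisy versions of the data and uses them to turn noise into new samples. The probability flow ODE (Song et al., 2021) performs the second task deterministically. A complete theory of this pipeline has to account for the training data, the cost of training, and the cost of generation.

**What is understood so far.** For smooth densities, stochastic diffusion samplers are nearly minimax optimal (Oko et al., 2023). Cai and Li (2025) proved the same for the discretized ODE. These rates require a sample size exponential in the dimension, and Cai and Li ask how low-dimensional structure can remove this dependence. Once structure makes the sample size polynomial in $d$, training time becomes a real constraint. An estimator that searches over all candidate structures is no longer affordable.

### 1.1 End-to-end guarantees in high dimension

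The standard test case is a mixture of $k$ Gaussians with identity covariance. Without computational limits, $\widetilde\Theta(kd/\varepsilon^2)$ samples are necessary and sufficient for total variation (TV) error $\varepsilon$ (Suresh et al., 2014; Ashtiani et al., 2020). Efficient algorithms have been developed along two lines.

- *Many components.* For arbitrary means, Diakonikolas and Kane (2020) obtained quasi-polynomial time, and Gatmiry et al. (2024) obtained a quasi-polynomial guarantee with diffusion models. Polynomial time was reached for separated means (Liu and Li, 2022) and for means in a ball of radius $O(\sqrt{\log k})$ (Diakonikolas and Kane, 2025). These results do not identify the statistical rate.
- *Sharp rates.* For fixed $k$, Doss et al. (2023) established the rate $\sqrt{d/n}$, while their efficient estimator attains $(d/n)^{1/4}$. He and Cheng (2026) closed this gap for fixed $k$. See also the moment-based work of Tuan and Hiep (2026).

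This leaves the following question.

> *What is the best sampling error achievable in polynomial time, as a function of $n$, $d$ and $k$, and does the probability flow ODE achieve it?*

### 1.2 This paper

We answer the question when $d$ exceeds a fixed polynomial in $k\log n$. The rate is
$$k\sqrt{d/n}.$$
The upper bound (Theorem 1) is unconditional, has no logarithmic factor in this term, and needs no separation or minimum weight. The lower bound (Theorem 2) is a reduction from bipartite planted clique. It applies to every efficient sampler and matches up to $n^{o(1)}$ when $d=n^{\Omega(1)}$. To our knowledge, neither bound was previously known.

The main difficulty in the upper bound is to avoid losing any power of $n$. Components of weight about $n^{-1/2}$ must be located next to much heavier ones. Spectral methods naturally give error $n^{-1/4}$, and high-order moment estimates lose further powers. We locate light components by denoising with the score of a reweighted model. We square the spectral error by combining two passes through the coordinates. We recover high-order information by taking products of functions instead of estimating it.

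### 1.3 Other related work

**Ideas used in the estimator.** Recursive projection of moment tensors is due to Liu and Li (2022) and Diakonikolas and Kane (2025). Our coordinatewise version resembles matrix product state tomography (Cramer et al., 2010). Refining warm starts as the noise decreases comes from Gatmiry et al. (2024). We also use Gaussian data fission (Leiner et al., 2025), tangent spaces of tensor trains (Holtz et al., 2012), and Lewis weights (Lewis, 1978; Cohen and Peng, 2015). Positive semidefinite density models appear in Rudi and Ciliberto (2021) and, for mixtures, in arXiv:2612.38154.

**Computational gaps.** A gap growing with $k$ has been predicted for clustering (Lesieur et al., 2016; Banks et al., 2018) and supported by low-degree bounds (Even et al., 2024). Hardness of clustering does not by itself imply hardness of generation. Our reduction adapts the Gaussianization of Ma and Wu (2015) and the rotations of Brennan and Bresler (2020).

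**The cost of generation.** Given accurate scores, the worst-case number of evaluations is now known to be $\widetilde\Theta(\sqrt d)$ (Xun and Price, 2026; Chen et al., 2026; Wang and Zhang, 2026). Our subject is the cost of obtaining the scores.

### 1.4 Notation and organization

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms. The standard Gaussian density is $\gamma$, and $\gamma_\mu=\gamma(\cdot-\mu)$. The norm $\|f\|_q$ is taken in $L^q(\gamma)$, whereas $\|f\|_{L^1}=\int|f|\,dx$. Distances to spaces of polynomials are in $L^2(\gamma)$. Constants $C,c$, and those hidden in $\lesssim$, are absolute unless stated otherwise.

**Organization.** Section 2 sets up the problem, and Section 3 gives the algorithm and results. Section 4 proves the upper bound, with details in the appendices. The lower bound is proved in Appendix A.3.

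## 2 Problem formulation

### 2.1 Preliminaries

**Efficient learners.** A *polynomial-time learner* trains on $n$ i.i.d. samples and then generates points using fresh randomness. Training, and the generation of one point, take time $\mathrm{poly}(n,d)$ with degree independent of $k$. We write $\widehat p$ for the law of a generated point given the trained state.

We use real arithmetic and do not track rounding. Elementary functions, Gaussian draws, eigendecompositions and inversion of explicit univariate distribution functions are treated as efficient primitives.

**The ODE sampler.** Let $\overline\alpha_0=1$, $\overline\alpha_1=1-K^{-c_0}$, and
$$\overline\alpha_\ell=\overline\alpha_{\ell-1}-\frac{c_1\log K}{K}\,\overline\alpha_{\ell-1}(1-\overline\alpha_{\ell-1}),\qquad 2\le \ell\le K,$$
for large constants with $c_1\ge\max(5c_0,12)$. Put $\alpha_\ell=\overline\alpha_\ell/\overline\alpha_{\ell-1}$. For independent $X_0\sim p_0$ and $Z\sim\gamma$, let $s_\ell$ be the score of $\sqrt{\overline\alpha_\ell}X_0+\sqrt{1-\overline\alpha_\ell}Z$. The sampler is
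$$Y_K\sim\gamma,\qquad Y_{\ell-1}=\alpha_\ell^{-1/2}\Big(Y_\ell+\tfrac{1-\alpha_\ell}2s_\ell(Y_\ell)\Big),\qquad Y=Y_1/\sqrt{\alpha_1}.\tag{1}$$

**Fact 1** (Cai and Li, 2025, Theorem 2, with exact scores). *If $K\gtrsim d^2\log^5K$ and $\mathbb E|X_0|^2\le K$, then*
$$\mathsf{TV}\big(p_Y,\;p_0*\mathcal N(0,\tfrac{1-\alpha_1}{\alpha_1}I)\big)\lesssim d\log^4K/K.$$

The Jacobian condition in their theorem holds for exact scores by Tweedie's formula.

**Gaussian space.** Put $e_\theta=\gamma_\theta/\gamma$, so that $\|e_\theta\|_q=e^{(q-1)|\theta|^2/2}$. The operator
$$T_\beta f(x)=\mathbb Ef\big(\beta x+\sqrt{1-\beta^2}Z\big)$$
is self-adjoint and satisfies $T_\beta e_\theta=e_{\beta\theta}$. Hypercontractivity (Nelson, 1973) states that
$$\|T_\beta f\|_q\le\|f\|_2\quad\text{if }\beta^2(q-1)\le1.\tag{2}$$

**Matrix product polynomials.** These are scalar functions $M_1(x_1)\cdots M_r(x_r)$, where each $M_t$ is a matrix of univariate polynomials. Matrix sizes add under sums and multiply under products. The operator $T_\beta$ and Gaussian integration act factor by factor.

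Consider a density that is a Gaussian times such a polynomial, or a mixture of such densities. It can be sampled one coordinate at a time. Its Gaussian convolutions and their scores have closed forms. All these operations take time polynomial in the size of the representation.

### 2.2 Assumptions

**Assumption 1** (Target). $p^\star=\sum_{i=1}^kw_i\gamma_{\mu_i}$ on $\mathbb R^d$, with arbitrary probability weights and means. The learner knows $k$.

The lower bound uses the partitioned bipartite planted clique conjecture of Brennan and Bresler (2020). Under $H_0$, one observes an $N\times d$ matrix of independent fair bits. Under $H_1$, the rows are split into $a$ equal consecutive blocks. One uniform row is chosen from each block, along with a uniform set of $b$ columns. The resulting $a\times b$ submatrix is set to one.

**Assumption 2** (Planted clique). Let $N$ and $d$ be polynomially related, $a=o(\sqrt N)$ and $b=o(\sqrt d)$. No polynomial-time test has error probabilities summing to at most $1/2$ for all large instances.

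## 3 Results

### 3.1 Algorithm

We first describe a *core estimator* for mixtures in $\mathbb R^r$, whose error may depend polynomially on $r$. Set
$$L=20kr\log n,\qquad R=512\sqrt{\log L},\qquad R'=36\sqrt{\log L}.$$
Let $\mathcal P$ be the univariate polynomials of degree at most $\lceil L\rceil$. Every empirical average uses a fresh batch of $\lfloor n/L^2\rfloor$ samples, shared among centers. At most $L^2$ batches are used.

**Three views.** Fix a scale $\sigma\ge2$. Draw a centered Gaussian $(\xi_0,\xi_1,\xi_2)$ with covariance $(\sigma^2I_3-\mathbf 1\mathbf 1^\top)\otimes I_r$, and turn a sample $X$ into $X^{(a)}=(X+\xi_a)/\sigma$. Given the label $i$, these views are independent with law $\gamma_{\mu_i/\sigma}$. When working at scale $\sigma$, we also divide means and centers by $\sigma$.

**Local subspaces.** Given a list of centers, let $J$ index the center nearest to $X^{(0)}$. For each center $c_j$, start from $V_{j,0}=\mathbb R$. For $t=1,\dots,r$, take an $L^2(\gamma)$-orthonormal basis $(\phi_a)$ of $V_{j,t-1}\otimes\mathcal P$, a space of polynomials in the first $t$ coordinates. Define
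$$\Phi(x)=\sum_a(T_{1/8}\phi_a)(x-c_j)\,\phi_a,\qquad\overline\Phi=\Phi\,\mathbb 1\{\|\Phi\|_2\le n^{1/8}\}.$$
Let $V_{j,t}$ be the top-$k$ eigenspace of the symmetrized empirical mean of
$$\mathbb 1\{J=j\}\;\overline\Phi(X^{(1)})\otimes\overline\Phi(X^{(2)}).\tag{3}$$

**Denoising.** For an orthonormal basis $v_1,\dots,v_k$ of $V_{j,r}$, form the density $\pi=\gamma\sum_av_a^2/k$. Let $\pi_\tau=\pi*\mathcal N(0,\tau I)$. Draw $\tau\sim\mathrm{Unif}[1,2]$ and $y\sim\pi_\tau$, and propose the candidate
$$c_j+4\big(y+(1+\tau)\nabla\log\pi_\tau(y)\big).\tag{4}$$
Make $\lceil64k\log n\rceil$ proposals per center and discard those farther than $3R$ from it. At most $L^2$ candidates remain in total.

**Pruning.** Assign $X^{(1)}$ and $X^{(2)}$ to their nearest candidates. Let $\Pi$ be the top-$k$ eigenprojection of the symmetrized matrix of joint frequencies, or the identity if there are at most $k$ candidates. Give candidate $l$ the mass $\Pi_{ll}$. Call a candidate *supported* if the total mass within distance $3R'$ of it is at least $1/2$. The new centers are a maximal set of supported candidates with pairwise distances above $6R'$.

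**The model.** At the last scale $\sigma=2$, we also build local subspaces in the reverse coordinate order. Denote by $V'_{j,t}$ the one for coordinates $t+1,\dots,r$, with $V'_{j,r}=\mathbb R$. Put
$$W_j=\sum_{t=1}^rV_{j,t-1}\otimes\mathcal P\otimes V'_{j,t},\qquad\mathcal A_j=\mathrm{span}\Big\{\prod_{a=1}^{128}T_{1/16}f_a:\ f_a\in W_j\Big\}.\tag{5}$$
Return to the original units. Let $\psi:\mathbb R^r\to\mathbb R^D$ list the functions $\sqrt{\gamma_{c_j}(x)}\,u(x-c_j)$, where $u$ runs over an orthonormal basis of $\mathcal A_j$ and $j$ over the centers.

For a matrix $S$, set $f_S=\psi^\top S\psi$. Let $\mathcal S$ consist of the positive semidefinite matrices of trace one that are block diagonal, with one block per center. For $S\in\mathcal S$, the function $f_S$ is a probability density.

**Fitting.** Lemma 6 below supplies a test map $\chi$ with $|\chi|\le1$. Choose $\widehat S\in\mathcal S$ to minimize, within $n^{-1/2}$, the convex function
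$$S\mapsto\Big|\int f_S\chi-\widehat{\mathbb E}\chi(X)\Big|,\tag{6}$$
where $\widehat{\mathbb E}$ denotes an empirical mean.

> **Algorithm 1 (core estimator).**
> 1. As initial centers, take a maximal subset of one batch with pairwise distances above $2L$.
> 2. Let $\sigma_0$ be the least power of two that is at least $L$. For $\sigma=\sigma_0,\sigma_0/2,\dots,4$, build local subspaces, denoise, and prune.
> 3. At $\sigma=2$, build the model (5), solve (6), and return $f_{\widehat S}$.

The full estimator calls the core estimator twice. Each of its four steps uses a separate quarter of the data. If $d\le k$, one runs Algorithm 1 directly.

> **Algorithm 2 (full estimator).**
> 1. Let $U$ be the top-$k$ right singular subspace of the data matrix. Let $P$ project onto $U$, and put $Q=I-P$.
> 2. Run Algorithm 1 on the points $PX$. This gives a density $\widehat q$, the functions $f_S$, and the function $\lambda$ of Lemma 6. Put $\rho=\widehat q+\lambda$ and $\mathcal H=\{f_S/\rho:S\in\mathbb R^{D\times D}\}$.
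> 3. Form the subspace $U'=\big\{\widehat{\mathbb E}\big[h(PX)\,QX\,\mathbb 1\{|QX|\le2\sqrt n\}\big]:h\in\mathcal H\big\}$.
> 4. Run Algorithm 1 on the projections onto $\overline U=U+U'$. Return $\widehat p$, the product of its output with the standard Gaussian on $\overline U^\perp$.

### 3.2 Theoretical guarantees

**Theorem 1.** *Under Assumption 1, for all $n\ge3$ there is a polynomial-time learner with*
$$\mathbb E\,\mathsf{TV}(\widehat p,p^\star)\le Ck\sqrt{\frac dn}+\frac{C(k\log n)^C}{\sqrt n}.\tag{7}$$
*Whenever the right side is below one, this learner is Algorithm 2. The density $\widehat p$ and the scores of all its Gaussian convolutions can be evaluated in polynomial time.*

**Corollary 1.** *Suppose also that $\max_i|\mu_i|\le n^{c}$ for some fixed $c$. Run the sampler (1) with the scores of $\widehat p$ for a sufficiently large polynomial number of steps. Then $\mathbb E\,\mathsf{TV}(p_Y,p^\star)$ satisfies (7).*

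**Theorem 2.** *Let Assumption 2 hold and fix $c,\delta>0$. Let $k=k(n)\ge3$ and $d=d(n)$ satisfy $n^c\le d\le n/k^2$. No polynomial-time learner achieves*
$$\sup_{p^\star}\mathbb E\,\mathsf{TV}(\widehat p,p^\star)\le n^{-\delta}\,k\sqrt{d/n}$$
*for all large $n$. The supremum is over targets satisfying Assumption 1.*

These results have several consequences.

- *The optimal efficient rate.* For $d\ge(k\log n)^{2C}$, the first term dominates (7). If also $d=n^{\Omega(1)}$, then under Assumption 2 the ODE sampler is optimal among efficient samplers up to $n^{o(1)}$.
- *A limit to minimax optimality.* Suppose that $k$ and $d$ both grow polynomially with $n$ in Theorem 2. Then every efficient learner misses the minimax rate by a polynomial factor, whatever its architecture, loss or sampler.
- *The parametric rate in every dimension.* For all $k$ and $d$, error $\varepsilon$ requires only $O(k^2d/\varepsilon^2)+\mathrm{poly}(k,\log(d/\varepsilon))/\varepsilon^2$ samples.

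The constant $C$ produced by the proof is very large. We make no claim of practical efficiency.

## 4 Analysis

### 4.1 Preparation

We write $\mathsf{poly}$ for any quantity bounded by $L^{O(1)}$. Call a component *heavy* if $w_i\ge A/\sqrt n$. Here $A=L^{C_1}$, and $C_1$ is fixed in Step 1. Until then, $\mathsf{poly}$ does not depend on $A$. We assume $n\ge L^{C_2}$, with $C_2$ chosen last, since otherwise the desired bounds are trivial.

"With high probability" means with probability $1-O(n^{-3})$. We intersect only $\mathsf{poly}$ such events.

We use Bernstein's inequality in Hilbert space (Pinelis, 1994). Take $m$ i.i.d. vectors with norm at most $b$ and second moment at most $v$. With high probability, their average deviates from its expectation by
$$\lesssim\sqrt{v\log n/m}+b\log n/m.\tag{8}$$

**Lemma 1.**

*(a) Let $M=\sum_{i\le k}\omega_iz_iz_i^\top$ with $\omega_i\ge0$. Let $\Pi$ be the top-$k$ eigenprojection of a symmetric matrix $\widehat M$. Then $\omega_i|(I-\Pi)z_i|^2\le2\|\widehat M-M\|$ for every $i$.*

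*(b) Suppose $\mu$ is within distance $R_0$ of a finite list. The probability that a given list point $c$ is nearest to $X\sim\gamma_\mu$ is at most $\exp(-(|\mu-c|-R_0)_+^2/8)$.*

*(c) If $\|f\|_2=1$ and $q\in\{2,3\}$, then $\int|T_{1/8}f|^q\gamma_\nu\le e^{|\nu|^2/32}$.*

The function $e_\theta$ is a product over coordinates. Let $\overline e_\theta$ be obtained by projecting each factor onto $\mathcal P$. Let $\overline e_\theta^{\le t}$ and $\overline e_\theta^{>t}$ be its partial products. For $|\theta|\le R/4$, the Hermite expansion gives
$$\|e_\theta-\overline e_\theta\|_2^2\le\sum_{a>L}|\theta|^{2a}/a!\le2^{-L}e^{2|\theta|^2}\le n^{-2}.\tag{9}$$

### 4.2 Step 1: Locating all heavy components

A *cover at scale $\sigma$* is a list of at most $2k$ centers such that, in the original units, every heavy mean is within $\sigma R$ of the list. Lemmas 2–4 use the rescaled units.

**Lemma 2** (Local subspaces). *Suppose the centers form a cover at the current scale. Each heavy component $i$ has a home center $c_j$, determined by the list, for which $\theta=(\mu_i-c_j)/8$ satisfies $|\theta|\le R/4$. For each $t$, with high probability,*
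$$\mathrm{dist}(\overline e_\theta^{\le t},V_{j,t})^2\le\frac{\mathsf{poly}\cdot\sqrt A}{w_i\sqrt n}.$$

The density $\pi$ gives equal mass to all directions of $V_{j,r}$. A component of weight $A/\sqrt n$ in the data therefore has weight of order $1/k$ in $\pi$, and denoising can find it.

**Lemma 3** (Denoising). *If $\mathrm{dist}(e_\theta,V_{j,r})\le L^{-3}$, then the candidate (4) is within $R'$ of $c_j+8\theta$ with probability at least $1/(16k)$.*

**Lemma 4** (Pruning). *Suppose every heavy mean is within $R'$ of a list of at most $L^2$ candidates, and $C_1$ is large enough. With high probability, pruning returns at most $2k$ centers, and every heavy mean is within $7R'$ of one of them.*

**Proposition 1.** *With probability $1-O(1/n)$, Algorithm 1 reaches a cover at scale $2$.*

*Proof.* With high probability, the first batch contains a point from every heavy component, and all its noise vectors have norm at most $L$. The initial list then has at most one point per component and is within $3L$ of every heavy mean. It is a cover at scale $\sigma_0$.

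Now assume a cover at scale $\sigma$. By Lemma 2 and (9), every heavy component satisfies
$$\mathrm{dist}(e_\theta,V_{j,r})\le\mathsf{poly}\cdot A^{-1/4}+n^{-1}.$$
Fix $C_1$ so that this is at most $L^{-3}$ and Lemma 4 applies. By Lemma 3, with high probability some proposal is within $R'$ of the component's mean. That proposal is retained because $2R+R'\le3R$. Since $7R'\le R/2$, Lemma 4 gives a cover at scale $\sigma/2$. ∎

From now on, $A$ is absorbed into $\mathsf{poly}$.

### 4.3 Step 2: The parametric rate for the core estimator

Lemma 2 gives distances of order $n^{-1/4}$. The space $W_j$ squares this error. The products in (5) then undo the shrinkage of the means caused by splitting and smoothing.

**Lemma 5** (Approximation). *Given a cover at scale $2$, with probability $1-O(1/n)$ there are $S_1,\dots,S_k\in\mathcal S$ such that*
$$w_i\|f_{S_i}-\gamma_{\mu_i}\|_{L^1}\le\mathsf{poly}/\sqrt n\quad\text{for all }i.\tag{10}$$

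An $L^1$ error of order $n^{-1/2}$ only guarantees a Hellinger error of order $n^{-1/4}$. We therefore fit the model with bounded tests that control the $L^1$ norm linearly.

**Lemma 6** (Tests). *With probability $1-O(1/n)$, one can construct in polynomial time two efficiently evaluable functions $\chi:\mathbb R^r\to\mathbb R^{D^2}$ and $\lambda:\mathbb R^r\to[0,\infty)$ with the following properties. We have $|\chi|\le1$, $\int\lambda\le1$, and $\lambda>0$ almost everywhere. For every $D\times D$ matrix $S$,*
$$|f_S(x)|\le\mathsf{poly}\cdot\Big(\Big|\int f_S\chi\Big|+\frac{\|S\|_{\rm F}}n\Big)\lambda(x).\tag{11}$$

**Proposition 2.** *For any $k$-component mixture $q$ in $\mathbb R^r$, Algorithm 1 takes polynomial time. With probability $1-O(1/n)$, it satisfies (10), (11) and $\|f_{\widehat S}-q\|_{L^1}\le\mathsf{poly}/\sqrt n$.*

*Proof.* Put $S^\star=\sum_iw_iS_i\in\mathcal S$. By (10), $\|f_{S^\star}-q\|_{L^1}\le\mathsf{poly}/\sqrt n$. By (8), the objective (6) is at most $\mathsf{poly}/\sqrt n$ at $S^\star$, and hence also at $\widehat S$. Apply (11) to $\widehat S-S^\star$ and integrate.

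For the running time, note that the basis of $V_{j,t}$ is the previous basis times a matrix of polynomials in $x_t$. Thus every function we construct is a matrix product polynomial of size $\mathsf{poly}$, and $D\le\mathsf{poly}$. The linear map $S\mapsto\int f_S\chi$ can be estimated to accuracy $1/n$ by sampling from the density $|\psi|^2/D$, under which the integrand is bounded by $D$. Projected subgradient descent then solves (6) to the required accuracy. ∎

### 4.4 Step 3: The sharp dependence on the ambient dimension

Put $\zeta=\sqrt{(d+\log n)/n}$. Principal component analysis leaves residual means of squared size about $k\zeta$ on average. Discarding them could cost $\sqrt{k\zeta}$ in TV. The subspace $U'$ captures their first-order effect on the density, so that only the second-order cost $k\zeta$ remains.

**Proposition 3.** *Let $k\zeta$ be below a small constant, and let $p^\circ$ be obtained from $p^\star$ by projecting every mean onto $\overline U$. With probability $1-O(1/n)$,*
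$$\|p^\star-p^\circ\|_{L^1}\le Ck\zeta+\mathsf{poly}/\sqrt n.$$
*Moreover $\dim\overline U\le\mathsf{poly}$. Here $L=20k^2\log n$.*

### 4.5 Proof of Theorem 1

If the right side of (7) is at least one, return $\gamma$. Otherwise, for $C$ large, $k\zeta$ is small and $n$ exceeds the required powers of $L$ in both calls to Algorithm 1. The case $d\le k$ follows from Proposition 2.

For $d>k$, the law $p^\circ$ is the product of the $\overline U$-marginal of $p^\star$ with a standard Gaussian. That marginal is a $k$-component mixture in dimension polynomial in $k\log n$. Proposition 2 therefore bounds $\|\widehat p-p^\circ\|_{L^1}$ by the second term of (7).

Now add Proposition 3 and use $k\zeta\le k\sqrt{d/n}+k\sqrt{\log n/n}$. The failure events contribute $O(1/n)$ to the expectation. The claims about evaluation and generation follow from Section 2.1. ∎

## 5 Discussion

For high-dimensional Gaussian mixtures, and under Assumption 2, the benchmark for an efficient generative model is $k\sqrt{d/n}$ rather than $\sqrt{kd/n}$. The probability flow ODE attains it.

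Three questions remain. First, we do not determine the best power of $k$ when $d$ is small compared with $k^{2C}$. Second, our scores come from spectral steps and a convex fit, and we do not know whether gradient training of a standard network reaches the same rate. Third, it would be useful to find the efficient rate for continuous mixing distributions, such as noisy data on a manifold.

## References

- Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A., Plan, Y. (2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM*.
- Banks, J., Moore, C., Vershynin, R., Verzelen, N., Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory*.
- Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.*
- Brennan, M., Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*.
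- Cai, C., Li, G. (2025). Minimax optimality of the probability flow ODE for diffusion models. arXiv preprint.
- Chen, F., Chen, S., Chewi, S., Lu, J., Wang, L., Zhang, M. S. (2026). Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
- Cohen, M., Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. *STOC*.
- Cramer, M., et al. (2010). Efficient quantum state tomography. *Nat. Commun.*
- Diaconis, P., Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.*
- Diakonikolas, I., Kane, D. (2020). Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*.
- Diakonikolas, I., Kane, D. (2025). Implicit high-order moment tensor estimation and learning latent variable models. *FOCS*.
- Diakonikolas, I., Kane, D., Stewart, A. (2018). List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*.
- Doss, N., Wu, Y., Yang, P., Zhou, H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*
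- Even, B., Giraud, C., Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. *COLT*.
- Gatmiry, K., Kelner, J., Lee, H. (2024). Learning mixtures of Gaussians using diffusion models. arXiv preprint.
- He, H., Cheng, G. (2026). Sharp proper estimation of fixed-component Gaussian location mixtures in polynomial time. arXiv:2608.12701.
- Holtz, S., Rohwedder, T., Schneider, R. (2012). On manifolds of tensors of fixed TT-rank. *Numer. Math.*
- *Learning Gaussian mixture models using PSD density fitting* (2026). arXiv:2612.38154.
- Leiner, J., Duan, B., Wasserman, L., Ramdas, A. (2025). Data fission: splitting a single data point. *JASA*.
- Lesieur, T., De Bacco, C., Banks, J., Krzakala, F., Moore, C., Zdeborová, L. (2016). Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. *Allerton*.
- Lewis, D. (1978). Finite dimensional subspaces of $L_p$. *Studia Math.*
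- Liu, A., Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. *STOC*.
- Ma, Z., Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.*
- Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.*
- Oko, K., Akiyama, S., Suzuki, T. (2023). Diffusion models are minimax optimal distribution estimators. *ICML*.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Rudi, A., Ciliberto, C. (2021). PSD representations for effective probability models. *NeurIPS*.
- Song, Y., Sohl-Dickstein, J., Kingma, D., Kumar, A., Ermon, S., Poole, B. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
- Suresh, A. T., Orlitsky, A., Acharya, J., Jafarpour, A. (2014). Near-optimal-sample estimators for spherical Gaussian mixtures. *NeurIPS*.
- Tuan, D. N., Hiep, D. Q. (2026). Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.
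- Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*.
- Wang, S., Zhang, X. (2026). Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
- Xun, Z., Price, E. (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.

## A Proof of theorems

### A.1 Dimension reduction (proof of Proposition 3)

Clearly $\dim\overline U\le k+D^2$. Write $a_i=Q\mu_i$, $b_i=P\mu_i$, and $q=\sum_iw_i\gamma_{b_i}$, a density on $U$. Call $i$ *frequent* if $w_i\ge C\log n/n$, and *rare* otherwise. The symbol $\sum'$ denotes a sum over frequent components.

**Step 1: the residual means.** Write the first data matrix as $M+Z$. Its $n_1$ rows are means plus standard Gaussian noise. Let $P^\star$ be a rank-$k$ projection whose range contains all the means. Expanding $\|(M+Z)P\|_{\rm F}^2\ge\|(M+Z)P^\star\|_{\rm F}^2$ gives
$$\|MQ\|_{\rm F}^2\le-2\langle MQ,Z\rangle+\mathrm{tr}\big[(P-P^\star)(Z^\top Z-n_1I)\big].$$
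Let $H$ project onto the span of the $k$ label indicator vectors in $\mathbb R^{n_1}$. Since $HM=M$, we have $|\langle MQ,Z\rangle|\le\|MQ\|_{\rm F}\|HZ\|_{\rm F}$.

With high probability, $\|HZ\|_{\rm F}^2\lesssim kd+\log n$ and $\|Z^\top Z-n_1I\|\lesssim n\zeta$. Hence $\|MQ\|_{\rm F}^2\lesssim kn\zeta$. With high probability, each frequent label also occurs at least $n_1w_i/2$ times. Therefore
$${\sum}'w_i|a_i|^2\le Ck\zeta\le1.\tag{12}$$
In particular, $|a_i|\le\sqrt n$ for frequent $i$. From now on we condition on (12) and on the conclusions of Proposition 2 for $q$.

**Step 2: uniform deviations.** Let $\widehat{\mathbb E}$ refer to the third quarter of the data. For a unit vector $v\perp U$, put
$$F_v={\sum}'w_i\langle v,a_i\rangle\gamma_{b_i}.$$
We claim that with probability $1-O(1/n)$, simultaneously for all $h\in\mathcal H$ and all unit $v\perp\overline U$,
$$\widehat{\mathbb E}h^2\le\int h^2\rho+\frac{\mathsf{poly}}{\sqrt n}\|h\|_\infty^2,\qquad\Big|\int hF_v\Big|\le C\zeta\,(\widehat{\mathbb E}h^2)^{1/2}+\frac{\mathsf{poly}}{\sqrt n}\|h\|_\infty.\tag{13}$$

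By (11), $\mathcal H$ consists of bounded functions. Take an Auerbach basis $(h_l)$ for the supremum norm. Thus $\|h_l\|_\infty=1$, and every $h$ has coefficients bounded by $\|h\|_\infty$. Apply (8) to the products $h_lh_{l'}$, and use $\widehat q\le\rho$ and $\|q-\widehat q\|_{L^1}\le\mathsf{poly}/\sqrt n$. This proves the first inequality.

For the second, the condition $v\perp U'$ means that
$$\widehat{\mathbb E}\big[h(PX)\langle v,QX\rangle\mathbb 1\{|QX|\le2\sqrt n\}\big]=0.$$
With high probability, no sample with a frequent label is truncated. We split this average into three parts.

- *Rare labels.* With high probability there are $O(k\log n)$ such samples. They contribute at most $\mathsf{poly}\cdot\|h\|_\infty/\sqrt n$.
- *Frequent means.* Let $i$ be the random label. The vector $h_l(PX)a_i\mathbb 1\{i\text{ frequent}\}$ has norm at most $\sqrt n$ and second moment at most one. By (8), this part is within $\mathsf{poly}\cdot\|h\|_\infty/\sqrt n$ of $\int hF_v$.
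- *Frequent noise.* Condition on the labels and on the points $PX$. The noise in $U^\perp$ is still standard Gaussian. The vectors of sample values of $h$ lie in a space of dimension at most $D^2$. The spectral norm bound for a $D^2\times d$ Gaussian matrix bounds this part by $C(\zeta+D/\sqrt n)(\widehat{\mathbb E}h^2)^{1/2}$.

Together these prove (13).

**Step 3: the first-order term.** Fix a unit $v\perp\overline U$. Put $S=\sum'w_i\langle v,a_i\rangle S_i$ and $f=f_S$. By (12), $\|S\|_{\rm F}\le1$. Each error $\|f_{S_i}-\gamma_{b_i}\|_{L^1}$ is at most $2$. Hence Cauchy–Schwarz, (10) and (12) give
$$\eta:=\|F_v-f\|_{L^1}\le\mathsf{poly}\cdot(\zeta/\sqrt n)^{1/2}.$$
By the AM–GM inequality, any $\mathsf{poly}$ multiple of $\eta$ is at most $\zeta+\mathsf{poly}/\sqrt n$.

Suppose $\|f\|_{L^1}\ge1/n$. Set $h=f/\rho$ and $\Gamma^2=\int h^2\rho$. Since $\int\rho\le2$, we have $\|f\|_{L^1}\le\sqrt2\,\Gamma$. By (11), $\|h\|_\infty\le\mathsf{poly}\cdot\Gamma$. The first inequality of (13) then gives $\widehat{\mathbb E}h^2\le2\Gamma^2$, because $n\ge L^{C_2}$. The second gives
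$$\Gamma^2=\int hf\le\Big|\int hF_v\Big|+\eta\|h\|_\infty\le\Gamma\big(C\zeta+\mathsf{poly}/\sqrt n\big).$$
Consequently,
$$\|F_v\|_{L^1}\le C\zeta+\mathsf{poly}/\sqrt n.\tag{14}$$
If $\|f\|_{L^1}<1/n$, then (14) follows directly from the bound on $\eta$.

**Step 4: conclusion.** Taylor's formula gives $\|\gamma_a-\gamma(1+\langle a,\cdot\rangle)\|_{L^1}\le|a|^2$ for every $a$. Let $Q'$ project onto $\overline U^\perp$. Apply this bound on $U^\perp$ to both $a_i$ and $a_i-Q'a_i$. Since $\mathbb E|\langle z,Z\rangle|\le|z|$, we obtain
$$\|p^\star-p^\circ\|_{L^1}\le\frac{Ck\log n}n+2{\sum}'w_i|a_i|^2+\int_U\Big|{\sum}'w_i\gamma_{b_i}(x)\,Q'a_i\Big|\,dx.$$
The vectors $Q'a_i$ span at most $k$ dimensions. If $(v_l)$ is an orthonormal basis of their span, the integral is at most $\sum_l\|F_{v_l}\|_{L^1}$. Now use (12) and (14). ∎

### A.2 The ODE sampler (proof of Corollary 1)

We may assume that the bound (7) is below one, so $d\le n$. At scale $\sigma$, a new center is within $3R\sigma$ of an old one. Hence every final center is within $\mathsf{poly}$ of a projected data point.

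The output of Algorithm 1 is a mixture of densities $\gamma_{c_j}(x)u(x-c_j)^2$, where $u$ has degree at most $128\lceil L\rceil$ in each variable. The Hermite recurrence gives $\|x_tu\|_2^2\lesssim L\|u\|_2^2$. With high probability, the second moment of $\widehat p$ is therefore at most a fixed power of $n$.

Take $K$ to be a larger power of $n$, and apply Fact 1 with $p_0=\widehat p$. For $\tau=(1-\alpha_1)/\alpha_1\le2K^{-c_0}$, data processing gives
$$\mathsf{TV}\big(\widehat p*\mathcal N(0,\tau I),p^\star\big)\le\mathsf{TV}(\widehat p,p^\star)+\mathsf{TV}\big(\mathcal N(0,(1+\tau)I),\gamma\big)\le\mathsf{TV}(\widehat p,p^\star)+\tau\sqrt d.$$
All additional errors are $O(1/n)$. ∎

### A.3 The lower bound (proof of Theorem 2)

We use three published results.

1. **Sampling from an urn** (Diaconis and Freedman, 1980). For an urn of $N$ balls in two colors, the color sequences of $m$ draws with and without replacement are within TV distance $2m/N$.
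2. **Reverse hypercontractivity** (Borell, 1982). If $\varphi\ge0$, $q>0$ and $\kappa^2=1/(2+2q)$, then $\|T_\kappa\varphi\|_{-q}\ge\|\varphi\|_{1/2}$.
3. **List decoding** (Diakonikolas, Kane and Stewart, 2018). Fix an integer $\ell\ge1$. Suppose we have samples from a law that dominates $\alpha\gamma_\mu$. An algorithm with time and sample size $(d/\alpha)^{O_\ell(1)}$ returns, with probability at least $0.9$, a list containing a point within $O_\ell(\alpha^{-1/\ell})$ of $\mu$.

Suppose that a learner violates Theorem 2. We build a test that violates Assumption 2. Set $\xi=\min(\delta,c,1)/20$ and
$$a=\lfloor n^{1/2-\xi}\rfloor,\qquad b=\lfloor\sqrt d\,n^{-\xi}\rfloor,\qquad h=1/\log n.$$
Let $m$ be the largest power of two not exceeding $\sqrt d\,n^{-4\xi}$. Let $N\in[400n,401n]$ be a multiple of $am$. For large $n$,
$$\Delta:=h\sqrt{b/m}\ge n^\xi,\qquad w:=am/N\asymp n^{-5\xi}\sqrt{d/n},\qquad kw=o(1).$$

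**Step 1: from a clique to one hidden pair of components.** Let $P_1$ be $\mathcal N(h,1)$ conditioned on $x\le1/(2h)$. Its density is at most $2\gamma$, so $P_0=2\gamma-P_1$ is a probability law. Replace each bit $z$ of the matrix by an independent draw from $P_z$. Fair bits become standard Gaussians. Planted entries become $\mathcal N(h,1)$, with total TV error $o(1)$.

Multiply each consecutive group of $m$ rows by the orthogonal Hadamard matrix. Give each row an independent random sign, and apply one Haar rotation of $\mathbb R^d$ to all rows. The noise remains standard Gaussian.

Under $H_1$, each group contains at most one planted row. Hence exactly $am$ rows now have mean $\pm\mu_1$, with independent signs, and the others have mean zero. The vector $\mu_1$ is uniform on the sphere of radius $\Delta$.

Draw $2n$ rows without replacement. Under $H_0$ they are i.i.d. from $\gamma$. Under $H_1$, up to TV error $0.01+o(1)$, they are i.i.d. given $\mu_1$ with law
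$$(1-w)\gamma+\tfrac w2(\gamma_{\mu_1}+\gamma_{-\mu_1}).$$
We work in this i.i.d. model and hold out the last $n$ rows.

**Step 2: hiding the pair among others.** Put $k'=\lfloor(k-1)/2\rfloor\ge k/4$ and $w'=w/(1+(k'-1)w)\ge w/2$. Draw $\mu_2,\dots,\mu_{k'}$ independently from the same sphere. Replace each training row, with probability $(k'-1)w'$, by a draw from the uniform mixture of $\gamma_{\pm\mu_2},\dots,\gamma_{\pm\mu_{k'}}$. Under $H_1$, the training law is
$$p=(1-k'w')\gamma+\frac{w'}2\sum_{l=1}^{k'}(\gamma_{\mu_l}+\gamma_{-\mu_l}),$$
which satisfies Assumption 1. Train the learner to obtain $\widehat p$.

Let $E_1,\dots,E_{k'}$ be the Voronoi cells of $\mu_1,\dots,\mu_{k'}$. These points have pairwise distances at least $\Delta$ with probability $1-o(1)$, and in that case $\gamma_{\mu_1}(E_1)\ge3/4$.

The masses $(p-\widehat p)_+(E_l)$ sum to $\mathsf{TV}(p,\widehat p)$. They have equal expectations by exchangeability. Therefore
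$$\mathbb E\,(p-\widehat p)_+(E_1)\le4n^{-\delta}\sqrt{d/n}=o(w').$$
By Markov's inequality, with probability $1-o(1)$ there is a function $0\le\varphi\le1$ such that, as measures,
$$\widehat p\ge\tfrac{w'}2\,\varphi(\cdot-\mu_1)\,\gamma_{\mu_1},\qquad\int\varphi\gamma\ge\tfrac12.\tag{15}$$

**Step 3: extracting the hidden mean from generated samples.** The learner need not reveal a density or any parameters. It may also omit part of the hidden component. We repair that omission by smoothing.

Choose a constant $\ell>2/\xi$. List decoding with $\alpha=n^{-2}$ uses at most $n^{q-1}$ samples for some constant $q$. Put $\kappa=(2+2q)^{-1/2}$, and replace each generated point $x$ by $\kappa x+\sqrt{1-\kappa^2}Z$. By (15), the resulting law dominates
$$\tfrac{w'}2\,(T_\kappa\varphi)(\cdot-\kappa\mu_1)\,\gamma_{\kappa\mu_1}.$$
Since $\|\varphi\|_{1/2}\ge1/4$, reverse hypercontractivity and Markov's inequality give
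$$\gamma\{T_\kappa\varphi<1/n\}\le(4/n)^q.$$
Also $w'/(2n)\ge2n^{-2}$ for large $n$. After adding the missing mass and renormalizing, we see that the smoothed law is within TV distance $(4/n)^q$ of a law dominating $n^{-2}\gamma_{\kappa\mu_1}$. Over $n^{q-1}$ samples, this error is $o(1)$.

With probability $0.9-o(1)$, list decoding thus returns a point within $O(n^{2/\ell})=o(\Delta)$ of $\kappa\mu_1$. Its direction $u$ satisfies $\langle u,\mu_1\rangle\ge0.9\Delta$.

**Step 4: the test.** Declare $H_1$ if $|\langle x,u\rangle|\ge\Delta/2$ for some held-out row $x$ and some direction $u$ in the list.

Under $H_0$, these rows are standard Gaussian and independent of the list. The error probability is at most $n^{O(1)}e^{-\Delta^2/8}=o(1)$. Under $H_1$, we have $nw\to\infty$, so with probability $1-o(1)$ a held-out row has mean $\pm\mu_1$. If list decoding succeeded, that row passes the test with probability $1-o(1)$.

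The test takes polynomial time, and its errors sum to at most $0.11+o(1)$. This contradicts Assumption 2. ∎

## B Proof of lemmas

### B.1 Proof of Lemma 1

(a) Put $\epsilon=\|\widehat M-M\|$. Since $M$ has rank at most $k$, Weyl's inequality bounds all but the top $k$ eigenvalues of $\widehat M$ by $\epsilon$. Hence $(I-\Pi)M(I-\Pi)\preceq2\epsilon I$. Now use $\omega_iz_iz_i^\top\preceq M$.

(b) Let $c'$ be a list point within $R_0$ of $\mu$, and assume $|\mu-c|>R_0$. The halfspace of points closer to $c$ than to $c'$ has distance
$$\frac{|\mu-c|^2-|\mu-c'|^2}{2|c-c'|}\ge\frac{|\mu-c|-R_0}2$$
from $\mu$. Apply the Gaussian tail bound.

(c) Hölder's inequality bounds the integral by $\|T_{1/8}f\|_{17q}^q\|e_\nu\|_{17/16}$. The first factor is at most one by (2), since $17q-1\le64$. The second equals $e^{|\nu|^2/32}$. ∎

### B.2 Proof of Lemma 2

Let $\omega_{ij}=\mathbb P(J=j\mid\text{label }i)$. For heavy $i$, Lemma 1(b) shows that the centers farther than $2R$ receive total probability at most $2ke^{-R^2/8}\le1/2$. Hence some center within $2R$ has $\omega_{ij}\ge1/(4k)$. We take it as the home center.

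Fix $j$ and $t$, and condition on the earlier batches. Put $\nu_i=\mu_i-c_j$ and $z_i=\mathbb E[\overline\Phi(X^{(1)})\mid i]$. The views are independent given the label, so (3) has expectation
$$\sum_iw_i\omega_{ij}\,z_i\otimes z_i.$$
This is positive semidefinite of rank at most $k$, regardless of the truncation.

**Sampling error.** The space $V_{j,t-1}\otimes\mathcal P$ has dimension at most $L^2$. For a heavy component, Lemma 1 gives
$$\mathbb E\big[\|\Phi\|_2^2\mid i\big]\le L^2e^{|\nu_i|^2/32},\qquad\omega_{ij}\le e^{R^2/8-|\nu_i|^2/16}.$$
The second bound uses $(x-R)_+^2\ge x^2/2-R^2$. Heavy components therefore contribute at most $L^4e^{R^2/8}=\mathsf{poly}$ to the second moment of (3) in Frobenius norm.

The norm of (3) never exceeds $n^{1/4}$. The remaining components thus contribute at most $(kA/\sqrt n)\sqrt n=kA$. By (8), the empirical matrix has error at most $\mathsf{poly}\cdot\sqrt{A/n}$. Lemma 1(a) gives, for a heavy component with home center $c_j$,
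$$\mathrm{dist}(z_i,V_{j,t})^2\le\mathsf{poly}\cdot\sqrt A/(w_i\sqrt n).\tag{16}$$

**Truncation bias.** Since
$$\int(T_{1/8}\phi_a)\gamma_{\nu_i}=\langle\phi_a,e_\theta\rangle,$$
the untruncated conditional mean of $\Phi$ is the projection of $\overline e_\theta^{\le t}$ onto $V_{j,t-1}\otimes\mathcal P$. By Lemma 1(c), its distance from $z_i$ is at most
$$n^{-1/4}\,\mathbb E\big[\|\Phi\|_2^3\mid i\big]\le n^{-1/4}L^3e^{R^2/8}.\tag{17}$$

**Accumulation.** Write $\delta_t=\mathrm{dist}(\overline e_\theta^{\le t},V_{j,t})$, so $\delta_0=0$. The $t$-th factor of $\overline e_\theta$ has norm at most $e^{\theta_t^2/2}$. By (16) and (17),
$$\delta_t\le e^{\theta_t^2/2}\delta_{t-1}+\mathsf{poly}\cdot\big(\sqrt A/(w_i\sqrt n)\big)^{1/2}.$$
Iterating costs a factor at most $re^{|\theta|^2/2}=\mathsf{poly}$. ∎

### B.3 Proof of Lemma 3

Put $f=e_\theta/\|e_\theta\|_2$, so that $\gamma f^2=\gamma_{2\theta}$. Let $\widetilde f$ be its projection onto $V_{j,r}$, and put $\delta=\|f-\widetilde f\|_2\le L^{-3}$. By Cauchy–Schwarz, $\gamma\widetilde f^2\le k\pi$.

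Define the density $\pi''=\gamma(f-\widetilde f)^2/\delta^2$, taking $\pi''=\gamma$ if $\delta=0$. Set
$$\eta=\frac{\delta^2}{k+\delta^2},\qquad\pi'=(1-\eta)\pi+\eta\pi''.$$
Then
$$\gamma_{2\theta}\le2k\pi+2\delta^2\pi''\le4k\pi'.\tag{18}$$

Write $s,s',s''$ for the scores of $\pi_\tau,\pi'_\tau,\pi''_\tau$. Along Gaussian convolution, relative entropy decreases at half the relative Fisher information (Verdú, 2010). Thus, for $\tau\sim\mathrm{Unif}[1,2]$ and $y\sim\mathcal N(2\theta,(1+\tau)I)$,
$$\mathbb E\Big|s'(y)+\frac{y-2\theta}{1+\tau}\Big|^2\le2\,\mathsf{KL}(\gamma_{2\theta}\,\|\,\pi')\le2\log4k.$$
The vector inside the norm therefore has length at most $2\sqrt{\log4k}$ with probability at least $1/2$. By (18), this event has probability at least $1/(8k)$ when $y\sim\pi'_\tau$. It has probability at least $1/(8k)-\eta$ when $y\sim\pi_\tau$.

It remains to replace $s'$ by $s$. Differentiating the mixture gives
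$$(1-\eta)\pi_\tau(s-s')=\eta\pi''_\tau(s'-s'').$$
For $\tau\ge1$, any law convolved with $\mathcal N(0,\tau I_r)$ has Fisher information at most $r$. Using Cauchy–Schwarz and $\eta\pi''_\tau\le\pi'_\tau$, we get
$$\int\pi_\tau|s-s'|\le\frac{\sqrt{\eta r}+\eta\sqrt r}{1-\eta}\le4\delta\sqrt r.$$
So $|s-s'|\le1$ except with probability $4\delta\sqrt r$.

Both events hold with probability at least $1/(8k)-\eta-4\delta\sqrt r\ge1/(16k)$. On their intersection, the distance of (4) from $c_j+8\theta$ is at most $12(2\sqrt{\log4k}+1)\le R'$. ∎

### B.4 Proof of Lemma 4

Let $\omega_i$ be the vector of assignment probabilities for component $i$. The frequency matrix has expectation $\sum_iw_i\omega_i\omega_i^\top$. By (8) and Lemma 1(a), each heavy $i$ satisfies $|(I-\Pi)\omega_i|^2\le\mathsf{poly}/A$. Also $|\omega_i|\ge1/L$, because the list has at most $L^2$ points.

Let $I_i$ index the candidates within $2R'$ of $\mu_i$. By Lemma 1(b), the part of $\omega_i$ outside $I_i$ has norm at most $Le^{-R'^2/8}\le L^{-100}$. Normalize the part inside $I_i$ to a unit vector $u$. For $C_1$ large, $u^\top\Pi u\ge1/2$. The trace of a positive semidefinite matrix is at least its largest eigenvalue, so
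$$\sum_{l\in I_i}\Pi_{ll}\ge1/2.$$
Hence the candidate nearest to $\mu_i$ is supported. By maximality, some selected center is within $6R'$ of that candidate, and so within $7R'$ of $\mu_i$.

The selected centers have disjoint balls of radius $3R'$, each of mass at least $1/2$. The total mass is $\mathrm{tr}\,\Pi\le k$, so there are at most $2k$ centers. ∎

### B.5 Proof of Lemma 5

If $i$ is not heavy, any $S_i\in\mathcal S$ works. Let $i$ be heavy with home center $c=c_j$. In the original units, $\theta=(\mu_i-c)/16$.

**Squaring the error.** Let $\Pi_t$ and $\Pi'_t$ project onto $V_{j,t}$ and $V'_{j,t}$. Define
$$u_t=(\Pi_{t-1}\otimes I-\Pi_t)\,\overline e_\theta^{\le t}\in V_{j,t-1}\otimes\mathcal P.$$
Since $V_{j,t}\subset V_{j,t-1}\otimes\mathcal P$, we have $\|u_t\|_2\le\mathrm{dist}(\overline e_\theta^{\le t},V_{j,t})$. Telescoping gives
$$\overline e_\theta=\Pi_r\overline e_\theta+\sum_{t=1}^ru_t\otimes\overline e_\theta^{>t}.$$
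Replace each $\overline e_\theta^{>t}$ by $\Pi'_t\overline e_\theta^{>t}$. The result lies in $W_j$. Each replacement costs the *product* of two distances, one from each pass. Lemma 2 applies to both passes, so with (9) we get
$$\mathrm{dist}(e_\theta,W_j)\le\mathsf{poly}/(w_i\sqrt n).\tag{19}$$

**Taking powers.** Let $f$ be $T_{1/16}$ applied to the projection of $e_\theta$ onto $W_j$. Since $255/16^2\le1$, inequality (2) gives
$$\|f-e_{\theta/16}\|_{256}\le\mathrm{dist}(e_\theta,W_j),\qquad\max\big(\|f\|_{256},\|e_{\theta/16}\|_{256}\big)\le\|e_\theta\|_2\le\mathsf{poly}.$$
By Hölder's inequality and (19),
$$\|f^{128}-e_{\theta/16}^{128}\|_2\le128\,\|e_\theta\|_2^{127}\,\mathrm{dist}(e_\theta,W_j)\le\mathsf{poly}/(w_i\sqrt n).$$

With $z=x-c$, we have
$$\sqrt{\gamma_{\mu_i}(x)/\gamma_c(x)}=e^{8\langle\theta,z\rangle-64|\theta|^2},\qquad e_{\theta/16}^{128}(z)=e^{8\langle\theta,z\rangle-|\theta|^2/4}.$$
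Call the first function $G(z)$. It is a unit vector in $L^2(\gamma)$, and it equals the second function times a constant at most one. Since $f^{128}\in\mathcal A_j$, there is a unit vector $u\in\mathcal A_j$ with $\|u-G\|_2\le\mathsf{poly}/(w_i\sqrt n)$.

The density $\gamma_c(x)u(x-c)^2$ equals $f_{S_i}$ for a rank-one $S_i\in\mathcal S$. By Cauchy–Schwarz, its $L^1$ distance from $\gamma_{\mu_i}$ is at most $2\|u-G\|_2$. ∎

### B.6 Proof of Lemma 6

View $g(x)=\psi(x)\psi(x)^\top$ as a vector in $\mathbb R^E$, where $E=D^2$. Then $f_S=\langle S,g\rangle$ and $\int|g|=D$. For an invertible $E\times E$ matrix $B$ with columns $B_l$, define
$$G_B=\int\frac{(Bg)(Bg)^\top}{|Bg|}\,dx+\frac1n\sum_{l=1}^E\frac{B_lB_l^\top}{|B_l|},\qquad\mathrm{tr}\,G_B=\int|Bg|+\frac1n\sum_l|B_l|.$$

**The iteration.** Start from $B=I$, for which $\mathrm{tr}\,G_B\le2D$. Estimate $G_B$ to spectral accuracy $1/4$. If the estimate has a unit eigenvector $v$ with eigenvalue below $3/4$, replace $B$ by $(I+vv^\top)B$ and repeat. Otherwise stop. At termination, $G_B\succeq I/2$.

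Each update doubles $\det B$. It increases $\mathrm{tr}\,G_B$ by at most $3/2$, because $v^\top G_Bv\le1$ and
$$|(I+vv^\top)y|\le|y|+\frac{3\langle v,y\rangle^2}{2|y|}.$$
After $m$ updates, Hadamard's inequality gives
$$2^m=\det B\le\prod_l|B_l|\le\big(n(2D+2m)\big)^E.$$
So the iteration stops after $\mathsf{poly}$ updates, and we impose this number as a cap. Throughout, $\mathrm{tr}\,G_B\le\Lambda$ for a known $\Lambda=\mathsf{poly}$.

To estimate $G_B$, sample from the density $|g|/D$. The importance-weighted integrand has norm at most $D\|B\|\le Dn\Lambda$. By (8), polynomially many fresh draws suffice at each step. No training data are used.

**The inequality.** Put $\chi=Bg/|Bg|$, with $\chi=0$ where $g=0$, and $\lambda=|Bg|/\Lambda$. The zero set of $g$ is null. For $S\in\mathbb R^E$, let $z=B^{-\top}S$. Then $f_S=\langle z,Bg\rangle$ and
$$G_Bz=\int f_S\chi+\frac1n\sum_l\langle z,B_l\rangle\frac{B_l}{|B_l|}.$$
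The numbers $\langle z,B_l\rangle$ are the entries of $S$, whose absolute values sum to at most $D\|S\|_{\rm F}$. Since $G_B\succeq I/2$,
$$|z|\le2\Big|\int f_S\chi\Big|+\frac{2D\|S\|_{\rm F}}n.$$
Finally $|f_S|\le\Lambda|z|\lambda$, which proves (11). ∎
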